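\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\kDel}{k\textrm{-}\mathsf{Del}}
\newcommand{\kIns}{k\textrm{-}\mathsf{Ins}}
\newcommand{\Hout}{\mathsf{H}^{\mathsf{Out}}}
\newcommand{\Hin}{\mathsf{H}^{\mathsf{In}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\bfb}{{\boldsymbol b}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}

\begin{document}
\title{The Conditional Entropies of $k$-Deletion/Insertion Channels\\ Are \#P-Hard to Compute to High Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
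The output entropy of a word is the entropy of the channel output when the word is transmitted. Its input entropy is the entropy of a uniform channel input when the word is received. For the channels that delete or insert exactly $k$ symbols, closed formulas for these entropies are known for $k=1$ and, over the binary alphabet, for $k=2$. We prove that the problem for general $k$ is intractable. For every fixed alphabet size $q\ge2$ and every fixed $\varepsilon\in(0,1]$, computing any of the four entropies of a given word of length $n$ to within $2^{-n^\varepsilon}$ is \#P-hard under Turing reductions when $k$ is part of the input. The input entropy of the $k$-deletion channel is hard already for $k\le n^\varepsilon$. Its output entropy is hard already for $|k-\delta n|\le n^{2/3}$, for each fixed rational $\delta\in(0,1)$. For the binary deletion channel with any fixed rational deletion probability in $(0,1)$, it is \#P-hard even to decide which of two words with the same multiset of run lengths has the larger output entropy. These are worst-case results. High precision is essential to them, since sampling achieves inverse-polynomial accuracy.
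\end{abstract}

\section{Introduction}
Deletions and insertions are an important source of errors in DNA storage~\cite{HMG}, and the capacities of the basic channels that introduce them are unknown~\cite{CR}. One difficulty is that these channels treat different words differently. A binary symmetric channel adds the same entropy to every input. A random deletion adds no entropy to a constant word, and adds $\ln n$ nats to an alternating word of length $n$.

Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{SSBY} proposed to study this dependence word by word. Their central problem asks for the \emph{output entropy} of every transmitted word and the \emph{input entropy} of every received word, for the channels that make exactly $k$ random deletions or insertions. They found formulas in terms of run lengths for $k=1$, and in terms of run lengths and alternating segments for binary words and $k=2$. They left the analysis of larger $k$ open, and identified the lack of a tractable description of the conditional distribution as a main obstacle.

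This paper shows that the obstacle is inherent. Unless every problem in \#P can be solved in polynomial time, none of these entropies has a formula for general $k$ that can be evaluated efficiently, even over the binary alphabet. Here efficiently means in time polynomial in the length of the word and in the number of digits requested. The same holds for the standard binary deletion channel at every fixed rational deletion probability in $(0,1)$.

Section~\ref{sec:mot} explains where these entropies are used. Section~\ref{sec:pre} defines the computational problems and reviews earlier work. Section~\ref{sec:shift} shows how to encode a Boolean formula in the uncertainty about the position of a word. Section~\ref{sec:del} applies this encoding to random subsequences, and Section~\ref{sec:ins} applies it to random supersequences. Section~\ref{sec:con} lists open problems.

\section{Motivation}\label{sec:mot}
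For any input distribution,
\[
I(X;Y)=H(Y)-\sum_{\bfx}\Pr(X=\bfx)\,H(Y\mid X=\bfx).
\]
Output entropies therefore enter every evaluation of an information rate. The capacity bounds of~\cite{FD,RC,PR} run the Blahut--Arimoto algorithm on $k$-deletion channels, and this involves summing over the outputs of each input word. A single transition probability is easy to compute by dynamic programming, and so is the number of possible outputs of a word. It is natural to hope that the entropy can also be found without listing the outputs.

A second use, suggested in~\cite{SSBY}, is to rank words. A code designer may prefer codewords of low output entropy, and a reconstruction algorithm may select its reads by their input entropy. For $k=1$ the ranking depends only on the multiset of run lengths. We show that at a constant deletion rate, the order of the runs alone can encode an arbitrary counting problem.

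\begin{remark}
Our results concern individual worst-case words. They do not imply that capacity is hard to approximate, and they do not exclude a separate formula for each fixed $k$.
\end{remark}

\section{Preliminaries and Problem Statement}\label{sec:pre}
Logarithms are natural, $\I$ is the indicator function, and $\Sigma_q=\{0,\dots,q-1\}$. An \emph{embedding} of $\bfx$ in $\bfz$ is an occurrence of $\bfx$ as a subsequence of $\bfz$. The symbols of $\bfz$ that it uses are \emph{matched}. The number of embeddings is $\omega_{\bfx}(\bfz)$. On input $\bfx\in\Sigma_q^n$, the channels $\kDel$ and $\kIns$ output $\bfy\in\Sigma_q^{n-k}$ and $\bfz\in\Sigma_q^{n+k}$ with respective probabilities
\[
\frac{\omega_{\bfy}(\bfx)}{\binom nk}\qquad\text{and}\qquad\frac{\omega_{\bfx}(\bfz)}{\binom{n+k}{k}q^k}.
\]
We write $\Hout(\bfx)=H(Y\mid X=\bfx)$ and, for a uniform input of known length, $\Hin(\bfy)=H(X\mid Y=\bfy)$. Bayes' rule gives \cite[Lemma~1]{SSBY}
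\begin{equation}\label{eq:dual}
\Hin_{\kDel}=\Hout_{\kIns},\qquad \Hin_{\kIns}=\Hout_{\kDel}.
\end{equation}
The binary deletion channel $\mathrm{BDC}_\delta$ deletes each bit independently with probability $\delta$. Its output entropy is denoted by $\Hout_\delta$.

In the following problems, $q\ge2$, $\varepsilon\in(0,1]$ and the rational number $\delta\in(0,1)$ are fixed. Words are written out symbol by symbol.

\begin{problem}\label{p:eval}
Fix one of the four entropies in~\eqref{eq:dual}. Given $\bfx\in\Sigma_q^n$ and $k\le n$, compute this entropy of $\bfx$ to within $2^{-n^\varepsilon}$.
\end{problem}

\begin{problem}\label{p:comp}
Given $\bfx,\bfx'\in\Sigma_2^n$ with the same multiset of run lengths and with $|\Hout_\delta(\bfx)-\Hout_\delta(\bfx')|\ge2^{-n^\varepsilon}$, decide which word has the larger output entropy.
\end{problem}

Hardness always refers to deterministic polynomial-time Turing reductions. An oracle for Problem~\ref{p:comp} may answer arbitrarily when the gap is smaller than promised. The next lemma gives the limits of any hardness result.

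\begin{lemma}\label{lem:easy}
Problems~\ref{p:eval} and~\ref{p:comp} can be solved in polynomial time with a \#P oracle. Each of the entropies can be estimated to within $\gamma$, with probability at least $2/3$, in time polynomial in $n$ and $1/\gamma$.
\end{lemma}
\begin{IEEEproof}
The probability $P(\bfz)$ of an output is computable in polynomial time. Approximate $2^jP(\bfz)\ln(1/P(\bfz))$ to within $1$ by a nonnegative integer. The sum of these integers over the $2^{O(n)}$ outputs is a \#P function, and $j=O(n)$ gives the required accuracy. For the second claim, average independent samples of $\ln(1/P(Y))$, which lies in $[0,O(n)]$.
\end{IEEEproof}

\subsection{Related Work}
The input entropy of the deletion channel was introduced to measure information leakage~\cite{ARR}. Its minimizers were studied for one and two deletions in~\cite{ABC,SSBY}, and for a fixed output length in~\cite{AMRR}. Ma and Zhang~\cite{MZ} determined the binary maximizers of the input entropy for two deletions and for two insertions. For the average over words see~\cite{JP,Sun}, and for recent capacity bounds see~\cite{Pap}. We are not aware of an earlier hardness result for the entropies of these channels.

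Hardness is known for several distances and divergences between hidden Markov models~\cite{LP,CMRR,Kie}, and for the total variation distance between product distributions~\cite{BGM}. In those problems the reduction chooses the transition probabilities. Here the channel is prescribed, and the instance must be encoded in the transmitted word.

Our source of hardness is Valiant's theorem that counting the satisfying assignments of a monotone 2-CNF formula, or equivalently the independent sets of a graph, is \#P-complete~\cite{Val}. Long runs are a standard way to keep synchronization in codes for random deletions~\cite{GL}. Our cancellation argument draws on the exchange of segments between repeats, which Ukkonen~\cite{Ukk} used to preserve substring counts, and on the path-switching involution of Gessel and Viennot~\cite{GV}.

\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{Ranking two words.} Problem~\ref{p:comp} is \#P-hard at every fixed rational deletion probability in $(0,1)$ (Theorem~\ref{thm:comp}).
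\item \textbf{Random subsequences.} Problem~\ref{p:eval} is \#P-hard for $\Hout_{\kDel}=\Hin_{\kIns}$, even when $|k-\delta n|\le n^{2/3}$ (Corollary~\ref{cor:del}).
\item \textbf{Random supersequences.} Problem~\ref{p:eval} is \#P-hard for $\Hin_{\kDel}=\Hout_{\kIns}$, even when $k\le n^\varepsilon$ (Theorem~\ref{thm:ins}).
\end{enumerate}
By Lemma~\ref{lem:easy}, all these problems are therefore polynomial-time equivalent to \#P.

\section{Encoding a Formula in an Unknown Shift}\label{sec:shift}
Both reductions use \emph{combs}, which are words of the form
\[
0^t\,1^{h_1}\,0^D\,1^{h_2}\,0^D\cdots0^D\,1^{h_j}\,0^t,\qquad h_x\in\{1,2\}.
\]
The runs of ones are the \emph{teeth}. A tooth is \emph{thin} if it has length $1$ and \emph{thick} if it has length $2$. The receiver sees the spacing of the teeth but may be uncertain about their common shift. We split this uncertainty into one term for each pair of shifts. A signed sum over a few combs isolates the pairs at one distance $M$. Such a pair matters only if all shifts between them are impossible, and this happens exactly when a random assignment satisfies a given formula.

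The size of the formula is $\nu$, which is assumed to be sufficiently large. Implied constants may depend on $q,\delta,\varepsilon$ only.

\subsection{Splitting the Entropy}
Let $f(x)=x\ln x$, with $f(0)=0$, and for $a,b,c\ge0$ let
\begin{equation}\label{eq:Delta}
\Delta(a,c,b)\triangleq f(a+c+b)-f(a+c)-f(c+b)+f(c)=\int_0^a\!\!\int_0^b\frac{dy\,dx}{c+x+y}.
\end{equation}
Given nonnegative numbers $\ell_1,\ell_2,\dots$, which will be likelihood ratios, write
\[
\Delta_m\triangleq\Delta(1,\ell_1+\dots+\ell_{m-1},\ell_m).
\]

\begin{lemma}\label{lem:split}
For every finitely supported sequence $a_j\ge0$,
\begin{equation}\label{eq:split}
f\Big(\sum_ja_j\Big)=\sum_{j:\,a_j>0}a_j\Big(\ln a_j+\sum_{m\ge1}\Delta_m\Big),
\end{equation}
where the $j$-th summand uses $\ell_u=a_{j+u}/a_j$. Moreover, for $0<u<m$,
\begin{equation}\label{eq:bounds}
0\le\Delta_m\le\min\big\{1+\ln(1+\ell_m),\,2\sqrt{\ell_m}\big\},\qquad
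\Delta_m\le2\ell_m^{5/8}\ell_u^{-1/4}\ \text{ if }\ell_u>0,
\end{equation}
where the first bound also holds for $m=1$. Finally, $\Delta(1,0,b)\ge\min\{1,b\}$.
\end{lemma}
\begin{IEEEproof}
Let $F(i,j)=f(a_i+\dots+a_j)$, with $F(i,j)=0$ for $i>j$. The mixed differences $F(i,j)-F(i+1,j)-F(i,j-1)+F(i+1,j-1)$ sum to the left side of~\eqref{eq:split}. Those with $i=j$ equal $f(a_i)$. Those with $i<j$ are values of $\Delta$, which is homogeneous of degree one. This proves~\eqref{eq:split}.

The integral in~\eqref{eq:Delta} decreases in $c$, and $\Delta(1,0,b)=\ln(1+b)+b\ln(1+1/b)$. Its denominator is at least $2\sqrt{xy}$ and at least $c$, so $\Delta(1,c,b)\le\min\{2\sqrt b,b/c\}$. The geometric mean of these two bounds with weights $3/4$ and $1/4$ gives the last bound in~\eqref{eq:bounds}. For the lower bound, use monotonicity and $\Delta(a,0,a)=2a\ln2$.
\end{IEEEproof}

\subsection{Formulas and Marks}
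A \emph{formula} is a conjunction of one or more nonempty clauses without negations. Let $\sat_p(\Phi)$ be the probability that $\Phi$ is satisfied when its variables are true independently with probability $p$.

\begin{lemma}\label{lem:count}
From a graph with $n_0$ vertices and at least one edge, one can construct formulas $\Phi_1,\dots,\Phi_{n_0+1}$ with $O(n_0^2)$ variables and clauses such that the number of independent sets is computable in polynomial time from $p\in(0,1)$ and the values $\sat_p(\Phi_j)$. If $\eta=1-p\le1/2$, it suffices to know these numbers to within $\eta^{Cn_0^2}$, for an absolute constant $C$.
\end{lemma}
\begin{IEEEproof}
In $\Phi_j$, each vertex has $j$ variables, and each edge gives the disjunction of the $2j$ variables of its ends. Then
\[
\sat_p(\Phi_j)=(1-\eta^j)^{n_0}\sum_{I\text{ independent}}\lambda_j^{|I|},\qquad\lambda_j=\frac{\eta^j}{1-\eta^j}.
\]
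Lagrange interpolation gives the value of the sum at $\lambda=1$. If $\eta\le1/2$, the nodes lie in $(0,1]$ and are at least $\eta^{n_0}/2$ apart. The interpolation formula then amplifies errors in its inputs by $\eta^{-O(n_0^2)}$.
\end{IEEEproof}

Fix a constant $s\ge1$. A formula has \emph{size $\nu$} if it has $\nu$ variables and $\nu$ clauses and, for each $i\le s$, clause $i$ consists of variable $i$ alone and this variable occurs nowhere else. These $s$ variables are the \emph{switches}. Any formula with at most $\nu-s$ variables and at most $\nu-s$ clauses can be \emph{padded} to size $\nu$ by adding switches, unused variables and repeated clauses. Padding multiplies $\sat_p$ by $p^s$.

Put $M=3\nu$. We lay out a row of \emph{sites}. A \emph{margin} consists of $\nu^7$ sites. A \emph{slot} consists of $3M$ sites, at positions $0,\dots,3M-1$. Each variable has a main slot, followed immediately by a companion slot. The row consists of a margin, the slots of the switches, a second margin, the slots of the other variables, and a third margin. Its sites are numbered $1,\dots,N$, where $N=\Theta(\nu^7)$.

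Given $\Phi$ of size $\nu$ and a \emph{state} $\bfb\in\{0,1\}^s$, we \emph{mark} the following sites.
\begin{enumerate}
\item In the main slot of variable $i$, mark positions $0$ and $M$, and position $\nu+c$ for every clause $c$ that does not contain $i$.
\item In the companion slot of a variable $i>s$, mark position $\nu+c$ for every clause $c$ that contains $i$.
\item In the companion slot of a switch $i$, mark the same positions $\nu+c$ as in its main slot. If $b_i=1$, move the mark at position $M$ from the main slot to the companion slot.
\end{enumerate}
The number $\mu=O(\nu^2)$ of marks depends on neither $\Phi$ nor $\bfb$. A variable is \emph{active} unless it is a switch with $b_i=1$. Position $M$ of the main slot of an active variable is its \emph{variable site}. For a set $S$ of active variables, a shift $u\in\{1,\dots,M-1\}$ \emph{survives $S$} if $x-u$ is marked for the variable site $x$ of every member of $S$.

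\begin{lemma}\label{lem:marks}
The marks have the following properties.
\begin{enumerate}
\item The sites $x$ and $x-M$ are both marked if and only if $x$ is a variable site.
\item If $S$ meets every clause, then $\bfb=\mathbf0$ and no shift survives $S$. Otherwise some $u\in[M/3,2M/3]$ survives $S$.
\item The two slots of a switch agree outside positions $0$ and $M$. Flipping its bit exchanges their contents at position $M$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Marks in different slots are at least $2M$ apart. Within a slot, the only marks that can be $M$ apart are at positions $0$ and $M$. This gives the first claim. If $x$ is the site of variable $i$ and $0<u<M$, then $x-u$ is marked exactly when $u=2\nu-c$ for a clause $c$ not containing $i$. This gives the second claim, since the first $s$ clauses require all switches to be active. The third claim holds by construction.
\end{IEEEproof}

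\subsection{The Weight of a Shift}
The two outer runs of a comb give nearly Gaussian information about its shift. We use the following standard consequences of Stirling's formula and the Chernoff bound. Let $X$ be binomial with a fixed success probability, or negative binomial with probabilities $\binom{t+j}{j}\theta^j(1-\theta)^{t+1}$, where $\theta\le1/2$. If its standard deviation $\sigma$ is large, then, uniformly in $\theta$ and $|\zeta|\le\sigma^{1/3}$,
\begin{equation}\label{eq:llt}
\Pr(X=\E X+\zeta\sigma)=\Theta\big(\sigma^{-1}e^{-\zeta^2/2}\big),\qquad
\Pr\big(|X-\E X|\ge|\zeta|\sigma\big)\le2e^{-\Omega(\zeta^2)}.
\end{equation}
In the first estimate, $\E X+\zeta\sigma$ is an integer.

\begin{lemma}\label{lem:gauss}
Let $\sigma\ge2$, and let $\xi$ take values in a translate of $\sigma^{-1}\mathbb Z^2$, with $\Pr(\xi=\zeta)=\Theta(\sigma^{-2}e^{-|\zeta|^2/2})$ for $|\zeta|\le N$. Let $\E'$ denote expectation restricted to the event $|\xi|\le N$. For $v\in\mathbb R^2$ with $|v|=\Theta(\nu)$, put
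\[
G_u=\exp\big(u\langle v,\xi\rangle-u^2|v|^2/2\big),\qquad\Lambda=M^2|v|^2/8=\Theta(\nu^4).
\]
Then, for $m\ge1$ and $M/3\le u\le2M/3$,
\[
\E'\sqrt{G_m}=O\big(e^{-\Lambda m^2/M^2}\big),\qquad
\E'\,G_M^{5/8}G_u^{-1/4}=O\big(e^{-1.2\Lambda}\big),\qquad
\E'\min\{1,G_M\}\ge e^{-\Lambda-O(\nu^2)}.
\]
\end{lemma}
\begin{IEEEproof}
Completing the square gives $\E'e^{\langle a,\xi\rangle}=O(e^{|a|^2/2})$ for every $a\in\mathbb R^2$. The first estimate follows. For the second, the resulting exponent is
\[
-\frac{|v|^2}{8}\Big(M^2+u(M-u)-\frac{(M-2u)^2}{16}\Big)\le-\Big(1+\frac29-\frac1{144}\Big)\Lambda.
\]
For the third, restrict $\xi$ to the unit disc around $Mv/2$. This disc has probability at least $e^{-\Lambda-O(\nu^2)}$, and $G_M\ge e^{-M|v|}$ on it.
\end{IEEEproof}

\section{The Output Entropy of Deletion Channels}\label{sec:del}
In this section $s=1$, $a=1-\delta$ and $p=a^2$. Let $A\ge\max\{10,1/\varepsilon\}$ be an integer constant, and set
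\[
t=N^{2A},\qquad D=\nu N^A,\qquad\sigma^2=a\delta t,\qquad v=\frac{aD}{\sigma}(-1,1).
\]
Then $|v|=\Theta(\nu)$. Let $\bfw_b(\Phi)$ be the comb with $N$ teeth in which tooth $x$ is thick exactly when site $x$ is marked in state $b\in\{0,1\}$. Its length is $\nu^{O(1)}$. A quantity is \emph{negligible} if its absolute value is at most $e^{-\Lambda-\Omega(\nu^3)}$.

Send $\bfw_b(\Phi)$ through $\mathrm{BDC}_\delta$. Let $Y$ be the output, and let $B=(B_1,\dots,B_N)$ count the surviving ones of each tooth. If $B\ne\mathbf0$, let $L$ and $L'$ count the zeros of $Y$ before its first one and after its last one. If also $B_1=\dots=B_u=0$, let $B^{(u)}$ be $B$ moved $u$ places to the left, and define
\[
\ell_u=\frac{P(B^{(u)},L,L')}{P(B,L,L')},\qquad Q_u=\frac{P(B^{(u)})}{P(B)},
\]
where $P$ denotes the probability mass functions of $(B,L,L')$ and of $B$. In all other cases let $\ell_u=Q_u=0$. Put $T_m(b)=\E\Delta_m$. By~\eqref{eq:bounds}, $\Delta_m\le\nu^{O(1)}$ always. Hence an event of probability $e^{-\Omega(\nu^5)}$ makes a negligible contribution to $T_m(b)$.

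\begin{lemma}\label{lem:deldec}
There are numbers $F(b)$, independent of $\Phi$, and $F'(\Phi)$, independent of $b$, such that up to a negligible error
\[
\Hout_\delta(\bfw_b(\Phi))=F(b)+F'(\Phi)-\sum_{m=1}^NT_m(b).
\]
\end{lemma}
\begin{IEEEproof}
Let $B^\circ$ be $B$ without its leading and trailing zeros. Then
\[
H(Y)=H(Y,B)-H(B^\circ\mid Y)-H(B\mid Y,B^\circ).
\]
Given $B$, the output is equivalent to the independent binomial counts of zeros between successive surviving teeth and at the two ends. With $B_0=B_{N+1}=1$, this gives
\[
H(Y,B)=\sum_{x=1}^NH(B_x)+\sum_{x<x'}\Pr\big(B_xB_{x'}>0,\ B_{x+1}=\dots=B_{x'-1}=0\big)\,H\big(\mathrm{Bin}(n_{x,x'},a)\big),
\]
where $n_{x,x'}$ is the number of input zeros between teeth $x$ and $x'$, the indices $0$ and $N+1$ standing for the ends of the word. A term that spans the second margin has probability at most $\delta^{\nu^7}$. Every other term is independent of $\Phi$ or of $b$. This defines $F$ and $F'$.

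By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$ the number of survivors of every run $0^D$ differs from $aD$ by less than $aD/(2N)$. In that case $B^\circ$ is recovered by rounding the lengths of the inner zero runs of $Y$ to multiples of $aD$. Fano's inequality shows that $H(B^\circ\mid Y)$ is negligible.

Given $B^\circ\ne\emptyset$, the inner zero counts are independent of $(B,L,L')$, and the possible values of $B$ are translates of each other. Apply~\eqref{eq:split} to their joint probabilities with $(L,L')$, and sum over $(B^\circ,L,L')$. The result is $H(B\mid Y,B^\circ)=\s\!\!\!\!\phantom{}\sum_mT_m(b)$.
\end{IEEEproof}

\begin{lemma}\label{lem:delmain}
There is a number $K\ge e^{-\Lambda-O(\nu^2)}$, the same for all $\Phi$ of size $\nu$, such that up to a negligible error
\[
\sum_{m=1}^N\big(T_m(0)-T_m(1)\big)=K\,\sat_p(\Phi).
\]
\end{lemma}
\begin{IEEEproof}
Given $B\neq\mathbf0$, the counts $L,L'$ are independent binomials, each with between $t$ and $t+ND$ trials. Center them and divide by $\sigma$ to obtain $\xi$. Replacing $B$ by $B^{(u)}$ moves $uD$ trials from $L$ to $L'$. All the variances are $\sigma^2(1+O(N^{-8}))$, and $N+N|v|\le N^2$. Hence, by~\eqref{eq:llt}, Lemma~\ref{lem:gauss} applies conditionally on $B$, and
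\begin{equation}\label{eq:delratio}
\ell_u=\Theta(G_uQ_u)\qquad\text{when }|\xi|\le N.
\end{equation}
The event $|\xi|>N$ can be discarded. So can the complement of the event $\mathcal G$ that some tooth survives in the first margin and some tooth survives in the third.

Since $B\mapsto B^{(u)}$ is injective, $\E Q_u\le1$. For $u\le M$, $B\ne\mathbf 0$ and $B_1=\dots=B_u=0$, the factors $\delta^u$ from the two ends cancel, and
\begin{equation}\label{eq:prod}
Q_u=\prod_{x=u+1}^N\frac{\beta(h_{x-u},B_x)}{\beta(h_x,B_x)},\qquad\beta(h,j)=\binom hja^j\delta^{h-j}.
\end{equation}
At most $2\mu$ factors differ from $1$, so either $Q_u=0$ or $|\ln Q_u|=O(\nu^2)$.

\emph{Case I: $m>M$.} By~\eqref{eq:bounds} and Lemma~\ref{lem:gauss}, $T_m(b)$ is $O(e^{-\Lambda(1+2/M)})$ plus a negligible error. This is negligible.

\emph{Case II: $m<M$.} Exchange the entries of $B$ at positions $M,\dots,M+m$ of the two switch slots. By Lemma~\ref{lem:marks}, this carries the law of $B$ in state $0$ to its law in state $1$. Let $0\le u\le m$. If $x$ is exchanged, then $x-u$ has a positive position in the same slot. If $x$ is not exchanged, then $x-u$ is not at position $M$ of either switch slot. So the exchange, together with the change of state, permutes the factors of~\eqref{eq:prod}. On $\mathcal G$ it also preserves the first and last surviving teeth, and hence the law of $(L,L')$ and all of $\ell_1,\dots,\ell_m$. Thus $T_m(0)-T_m(1)$ is negligible.

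\emph{Case III: $m=M$.} Let $S$ be the set of active variables whose sites have $B_x=2$. Suppose $Q_M>0$, as otherwise $\Delta_M=0$. Then $B_x=2$ only at variable sites, by Lemma~\ref{lem:marks}. For $0<u<M$, it follows that $Q_u>0$ exactly when $u$ survives $S$.

If $S$ misses a clause, then $Q_u>0$ for some $u\in[M/3,2M/3]$. By~\eqref{eq:bounds}, \eqref{eq:delratio} and Lemma~\ref{lem:gauss}, these outcomes contribute at most $e^{-1.2\Lambda+O(\nu^2)}$. In particular, $T_M(1)$ is negligible.

If $S$ meets every clause, then $b=0$ and $\Delta_M=\Delta(1,0,\ell_M)$. In state $0$, define
\[
K=\E\big[\I_{\mathcal G}\,\Delta(1,0,\ell_M)\big].
\]
For $u=M$, the factors of~\eqref{eq:prod} at variable sites equal $1$. So the random variable defining $K$ is independent of $S$. Each variable belongs to $S$ independently with probability $p$. Therefore $T_M(0)=K\sat_p(\Phi)$ up to a negligible error.

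For every $\Phi$, the pair $(h_x,h_{x-M})$ equals $(2,1)$ at exactly $\mu-\nu$ sites and equals $(1,2)$ at exactly $\mu-\nu$ sites, all inside slots. Hence $K$ does not depend on $\Phi$. Finally, with probability at least $e^{-O(\nu^2)}$, the event $\mathcal G$ holds, $B_1=\dots=B_M=0$, and $B_x\le1$ for all $x$. Then $Q_M\ge e^{-O(\nu^2)}$, and the lower bounds of Lemmas~\ref{lem:split} and~\ref{lem:gauss} give the bound on $K$.
\end{IEEEproof}

\begin{theorem}\label{thm:comp}
For every fixed rational $\delta\in(0,1)$ and every fixed $\varepsilon\in(0,1]$, Problem~\ref{p:comp} is \#P-hard.
\end{theorem}
\begin{IEEEproof}
For formulas $\Phi,\Psi$ of size $\nu$, let
\[
\bfx=\bfw_1(\Phi)\,1^D\,\bfw_0(\Psi),\qquad\bfx'=\bfw_0(\Phi)\,1^D\,\bfw_1(\Psi).
\]
These words have the same length $n$ and the same multiset of run lengths. With probability $1-e^{-\Omega(N)}$, more than $2N$ symbols of the run $1^D$ survive, and so does a zero of each neighboring run. The output then determines the outputs of the three parts, since each comb has at most $2N$ ones. By Fano's inequality, the output entropy is additive over the three parts up to a negligible error. Lemmas~\ref{lem:deldec} and~\ref{lem:delmain} now give
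\[
\Hout_\delta(\bfx)-\Hout_\delta(\bfx')=K\Big(\sat_p(\Phi)-\sat_p(\Psi)+O\big(e^{-\Omega(\nu^3)}\big)\Big).
\]
If the two satisfaction probabilities differ by at least $2^{-\nu}$, the entropies differ in the same direction by at least $e^{-2\Lambda}\ge2^{-n^\varepsilon}$. After padding, the oracle therefore compares the satisfaction probabilities of any two formulas, correctly whenever they differ by at least $2^{-\nu}/p$.

We use these comparisons to compute $\sat_p(\Phi_0)$ for any formula $\Phi_0$ with $n_1$ variables. Maintain a conjunction of clauses $C$ and a disjunction of variables $U$, both initially empty. They define the interval $[\sat_p(C\wedge U),\sat_p(C)]$, initially $[0,1]$. For a new variable $y$, the satisfaction probability of $\Psi_0=C\wedge(U\vee y)$ divides this interval in the ratio $p:(1-p)$. Compare $\Phi_0$ with $\Psi_0$. Pass to the lower part by replacing $C$ with $\Psi_0$, or to the upper part by replacing $U$ with $U\vee y$, as the answer indicates.

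The number $\sat_p(\Phi_0)$ always stays within $2^{-\nu}/p$ of the interval. It is a multiple of $d^{-n_1}$, where $d$ is the denominator of $p$. So $O(n_1)$ rounds determine it, when $\nu$ is a large enough multiple of the length of $\Phi_0$. Lemma~\ref{lem:count} completes the reduction.
\end{IEEEproof}

\begin{corollary}\label{cor:del}
For every fixed $q\ge2$, $\varepsilon\in(0,1]$ and rational $\delta\in(0,1)$, Problem~\ref{p:eval} is \#P-hard for $\Hout_{\kDel}=\Hin_{\kIns}$, even when $|k-\delta n|\le n^{2/3}$.
\end{corollary}
\begin{IEEEproof}
The output of $\mathrm{BDC}_\delta$ determines the number of deletions, so
\[
\Hout_\delta(\bfx)=H(\mathrm{Bin}(n,\delta))+\sum_{k=0}^n\binom nk\delta^k(1-\delta)^{n-k}\,\Hout_{\kDel}(\bfx).
\]
The terms with $|k-\delta n|>n^{2/3}$ add up to at most $2ne^{-2n^{1/3}}$. The oracle thus solves Problem~\ref{p:comp} for large $n$, with $\min\{\varepsilon/2,1/4\}$ in place of $\varepsilon$. Viewing a binary word over a larger alphabet does not change $\Hout_{\kDel}$.
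\end{IEEEproof}

\section{The Input Entropy of the $k$-Deletion Channel}\label{sec:ins}
By~\eqref{eq:dual}, we must now study random supersequences. Two difficulties arise. An inserted zero can displace a tooth, so neighboring teeth no longer give independent observations. Also, a second shift is possible only if the channel happens to insert extra teeth beyond the end of the comb, which makes the useful term very small. We represent each site by many teeth to control the dependence, and use several switches to cancel the larger terms.

\subsection{The Construction}
We work with an auxiliary binary channel. Before each input symbol and after the last one, it inserts an independent \emph{batch} of uniform bits, of length $i\ge0$ with probability $(1-\rho)\rho^i$. An \emph{outcome} consists of the output $Z$ and the \emph{true embedding} of the input in it. For an input of length $n$, each outcome with output $\bfz$ has probability
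\[
\pi(\bfz)=(1-\rho)^{n+1}(\rho/2)^{|\bfz|-n}.
\]
Conditioned on making $k$ insertions, this channel is $\kIns$.

Let $s=48$, and let $A\ge\max\{100,4/\varepsilon\}$ be an integer constant. Set
\begin{gather*}
g=2\nu^5+1,\qquad\alpha=2g-1,\qquad r=10gM,\qquad R=2Ngr,\qquad D=2N^{10},\\
\kappa=Ng(D+2),\qquad\rho=\kappa^{-A},\qquad\theta=\frac{\rho}{2-\rho},\qquad t=\Big\lceil\frac{(gD/\nu)^2}{\theta}\Big\rceil.
\end{gather*}
Note that $3r<\nu^7$ and $R\le N^3$. Put $\sigma^2=(t+1)\theta/(1-\theta)^2$ and $v=(gD/\sigma)(-1,1)$. Again $|v|=\Theta(\nu)$, and $\Lambda$ is as in Lemma~\ref{lem:gauss}.

The comb $\bfw=\bfw_{\bfb}(\Phi)$ has a \emph{block} of $g$ teeth for each site. The first tooth of every block is thin. The middle tooth is thin exactly when the site is marked. All other teeth are thick, so an unmarked block has $\alpha$ ones. The length $n=\nu^{O(1)}$ of $\bfw$ depends on neither $\Phi$ nor $\bfb$.

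A \emph{cell} is a tooth together with $D/2$ zeros on each side. The $Ng$ cells form the \emph{core}, which has at most $\kappa$ symbols. A batch between two core symbols is assigned to the cell of the second one. A cell is \emph{quiet} if its batches are empty. The number $J$ of symbols inserted in the core is negative binomial, and
\begin{equation}\label{eq:J}
\Pr(J=j)\le(\kappa\rho)^j.
\end{equation}

The \emph{height} of a one in $Z$ is the number of zeros before it. A \emph{placement} is an embedding in $Z$ of the part of $\bfw$ from its first one to its last one. Its \emph{start} is the height of its first matched one. Let $y_0$ be the start of the true placement. A placement is \emph{tight} if it leaves at most $r$ zeros unmatched between any two consecutive matched ones. The total number $\iota$ of unmatched zeros between its first and last symbols is then at most $R$. A placement \emph{has shift $u$} if it is tight and its start is within $D/4$ of $y_0+ugD$. We use the same terms for embeddings of $\bfw$. Let $a_u$ be $\pi(Z)$ times the number of embeddings of shift $u$. When $J\le r$ we have $a_0>0$, and we put $\ell_u=a_u/a_0$. Define
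\[
T_0(\bfb)=\E\big[\I_{J\le r}\ln a_0\big],\qquad T_m(\bfb)=\E\big[\I_{J\le r}\Delta_m\big]\quad(m\ge1).
\]

In this section, a quantity is \emph{negligible} if its absolute value is at most $\theta^{\alpha M}e^{-\Lambda-\Omega(\nu^3)}$. In particular, $e^{O(\nu^2)}\theta^{\alpha M+\Omega(g)}$ is negligible. An event is \emph{rare} if its probability is $O(n(3\kappa\rho)^r)$. The integrands of the $T_m$ are bounded in absolute value by $2+\ln(1/\pi(Z))$, which has second moment $\nu^{O(1)}$. By the Cauchy--Schwarz inequality, the integral of this bound over a rare event is at most $\nu^{O(1)}(3\kappa\rho)^{5gM}$, which is negligible.

\subsection{Shifts and Their Weights}
\begin{lemma}\label{lem:insdec}
Up to a negligible error, $-H(Z)=\sum_{m=0}^{20M}T_m(\bfb)$.
\end{lemma}
\begin{IEEEproof}
Call a word \emph{regular} if, for some $y$, the start of each of its tight placements is within $R$ of $\{y+ugD:|u|\le10M\}$. Outside a rare event, every stretch of at most $3\kappa$ consecutive batches contains at most $r$ symbols. Then $J\le r$, and we claim that $Z$ is regular.

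A tight placement spans at most $\kappa+R$ zeros, so it uses at most $r$ inserted ones. It therefore uses an original one. Hence its start is within $R$ of $y_0+jD$ for some integer $j$, and the only original ones available to its tooth $x$ are those of tooth $x+j$. If $|j|>r$, more than $r$ of its teeth need inserted ones, which is impossible. Suppose that $|j|\le r$ and $g\nmid j$. In the first margin, at least $\nu^7-2r>r$ thick teeth are then placed on thin ones, and each needs an inserted one. This is also impossible, which proves the claim.

Let $P(\bfz)=\pi(\bfz)\omega_{\bfw}(\bfz)$, and let $P'(\bfz)$ count only tight embeddings. Both are multiples of $\pi(\bfz)$ in $[0,1]$, so
\[
|f(P(\bfz))-f(P'(\bfz))|\le\big(P(\bfz)-P'(\bfz)\big)\big(1+\ln(1/\pi(\bfz))\big).
\]
Thus $-H(Z)$ differs negligibly from the sum of $f(P'(\bfz))$ over regular $\bfz$. The tight embeddings of a regular word fall into classes according to their starts. If any one of them is taken as the true embedding, these classes are its shifts, and no two are more than $20M$ apart. Apply~\eqref{eq:split} to the weights of the classes. The sum becomes the integral of $\ln a_0+\sum_{m=1}^{20M}\Delta_m$ over the outcomes with regular output and tight true embedding. This event differs from $\{J\le r\}$ by a rare event.
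\end{IEEEproof}

Quiet cells provide exact cut points. To \emph{cut} $Z$ at a quiet cell, or $\bfw$ at a tooth, means to split the word just before the ones of that tooth.

\begin{lemma}\label{lem:cut}
Let $J\le r$ and $0\le u\le20M$. Cut $Z$ at one or more quiet cells $x>ug$, and cut $\bfw$ at the corresponding teeth $x-ug$. The embeddings of shift $u$ are exactly those obtained by embedding each piece of $\bfw$ in the corresponding piece of $Z$, with tightness imposed in the two outer pieces.
\end{lemma}
\begin{IEEEproof}
A placement of shift $u$ puts tooth $x-ug$ at heights within $D/4+R+r<D/2$ of the original tooth $x$. As cell $x$ is quiet, there are no other ones at those heights. So the embedding respects the cuts. Conversely, an embedding that respects them leaves unmatched, between two cuts, exactly as many zeros as were inserted there. This is at most $r$. Hence it is tight if it is tight in the outer pieces, and then its start is within $R$ of $y_0+ugD$.
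\end{IEEEproof}

Let $X,X'$ count the zeros inserted before and after the core. Summing $\pi$ over the embeddings of an outer run shows that $X$ and $X'$ are negative binomial as in~\eqref{eq:llt}, with $t-D/2$ in place of $t$. It also shows that, given $X$, $X'$ and the insertions in the core, the numbers of ones at the heights outside the core are independent copies of a variable $W$ with
\begin{equation}\label{eq:geo}
\Pr(W=i)=(1-\rho/2)(\rho/2)^i,\qquad\E\binom Wj=\theta^j.
\end{equation}
Center $(X,X')$ and divide by $\sigma$ to obtain $\xi$. Lemma~\ref{lem:gauss} applies, and the event $|\xi|>N$ is rare. Define the following sums over placements:
\[
Q_u=\sum_{\text{shift }u}\theta^{\iota},\qquad V_m=\I_{J\le r}\,\theta^{-5J/8}\sum_{\text{shift }m}\theta^{3\iota/8}.
\]
For shifts between $0$ and $20M$, they depend only on the insertions in the core and on the ones at the next $21MgD$ heights. These data are independent of $\xi$.

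\begin{lemma}\label{lem:weights}
If $J\le r$, $|\xi|\le N$ and $0\le u\le20M$, then $\ell_u=\Theta(G_uQ_u/Q_0)$. For $1\le m\le20M$,
\begin{equation}\label{eq:moment}
\E\big[\theta^{-J/8}V_m\big]\le e^{O(\nu^2)}\theta^{\alpha m}.
\end{equation}
Consequently, for every $j\ge0$ and up to a negligible error,
\begin{equation}\label{eq:cost}
\E\big[\I_{j\le J\le r}\,\Delta_m\big]\le e^{O(\nu^2)}\theta^{\alpha m+j/8}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
A placement with $t+i$ zeros before it and $t+i'$ zeros after it extends to $\binom{t+i}{i}\binom{t+i'}{i'}$ embeddings. For a given $Z$, the sum $i+i'+\iota$ is constant. Hence $a_u$ is proportional to the sum of $\theta^\iota\varphi(i)\varphi(i')$ over the placements of shift $u$, where $\varphi(i)=\binom{t+i}{i}\theta^i(1-\theta)^{t+1}$. The third margin has a quiet cell. So the proof of Lemma~\ref{lem:cut} gives $i=X+ugD+O(R)$ and $i'=X'-ugD+O(R)$. The mean of $\varphi$ is within $1$ of $\E X$, and $NR=O(\sigma)$. The first claim now follows from~\eqref{eq:llt}.

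For~\eqref{eq:moment}, condition on the insertions in the core, with $J\le r$. A placement of shift $m$ with a given $\iota$ has at most $D$ possible starts, and at most $\kappa^\iota$ ways to interleave its unmatched zeros with its symbols. These choices fix the number $j_y\le2$ of matched ones at each height $y$. If $Z$ has $z_y$ ones at height $y$, there remain $\prod_y\binom{z_y}{j_y}$ choices.

The last $m$ blocks of the placement lie beyond the core and contain $\alpha m$ ones. By~\eqref{eq:geo}, the factors outside the core have mean at most $\theta^{\alpha m}$. Inside the core, a height with $i\ge1$ inserted ones gives a factor of at most $2^{i+2}\le8^i$. Any other factor is at most $1$, unless a single one is chosen from a thick tooth, in which case it is $2$. This requires either the middle tooth of a marked block, or a thick tooth split by an unmatched zero. So it happens at most $\mu+\iota$ times. Using~\eqref{eq:J}, the left side of~\eqref{eq:moment} is at most
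\[
D\,2^\mu\,\theta^{\alpha m}\sum_{\iota\ge0}\big(2\kappa\theta^{3/8}\big)^\iota\sum_{j\ge0}\big(8\kappa\rho\,\theta^{-3/4}\big)^j\le4D\,2^\mu\theta^{\alpha m}.
\]
Finally, $Q_0\ge\theta^J$, so $\sqrt{Q_m/Q_0}\le V_m$ when $J\le r$. Thus $\Delta_m=O(\sqrt{G_m}\,V_m)$ when also $|\xi|\le N$. Independence, Lemma~\ref{lem:gauss} and~\eqref{eq:moment} give~\eqref{eq:cost}.
\end{IEEEproof}

\subsection{Isolating the Formula}
\begin{lemma}\label{lem:cancel}
For $0\le m\le20M$ with $m\ne M$, the sum $\sum_{\bfb}(-1)^{b_1+\dots+b_s}T_m(\bfb)$ is negligible.
\end{lemma}
\begin{IEEEproof}
For $m>M$, use~\eqref{eq:cost} with $j=0$. Now let $m<M$, and consider a state together with an outcome satisfying $J\le r$ and $J<s(M-m)g/2$. Take the first switch whose two slots together have fewer than $(M-m)g/2$ insertions.

Index the cells of these two slots in the same way. There are $(M-m)g-1$ cells strictly between the middle cells of the blocks at positions $m$ and $M$. Let $x$ be the first index in this range that is quiet in both slots. Similarly, let $x'$ be the first index in the blocks at positions $2M,\dots,3M-1$ that is quiet in both. Both exist by the choice of the switch. Exchange the cells strictly between $x$ and $x'$ in the two slots, together with their batches.

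By Lemma~\ref{lem:marks}, the result is an outcome for the state in which this switch is flipped. It has the same probability, the same number of insertions for each switch, and the same indices that are quiet in both slots. The exchange is therefore a sign-reversing involution.

It also preserves $a_0,\dots,a_m$. Indeed, let $0\le u\le m$, and apply Lemma~\ref{lem:cut} at the four quiet cells. In each slot, $x-ug$ lies strictly between the middle teeth of positions $0$ and $M$, and $x'-ug$ lies after the middle tooth of position $M$. Exchanging the two pieces of $\bfw$ between these cuts thus flips the switch and changes nothing else. The pairs of corresponding pieces of $\bfw$ and $Z$ are merely permuted, and the outer pairs are unchanged. Hence $a_u$ is preserved, and all these outcomes cancel.

The remaining outcomes have $24(M-m)g\le J\le r$. For $m=0$ there are none. For $m\ge1$, by~\eqref{eq:cost} they contribute a negligible error plus at most
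\[
e^{O(\nu^2)}\theta^{\alpha m+3(M-m)g}\le e^{O(\nu^2)}\theta^{\alpha M+g},
\]
which is negligible.
\end{IEEEproof}

Call a marked block \emph{true} if it has a quiet cell on each side of its middle cell, and the piece of $Z$ between the cuts at its first and last quiet cells does not contain the corresponding piece of an unmarked block as a subsequence. This depends only on the batches of the block. Its probability $p$ is the same for all marked blocks and all formulas of size $\nu$. A marked block with no insertions is true. It is not true if its only insertion is a one just before its middle tooth. Hence
\begin{equation}\label{eq:p}
\rho/4\le1-p\le\kappa\rho.
\end{equation}

\begin{lemma}\label{lem:insmain}
If $\bfb\ne\mathbf0$, then $T_M(\bfb)$ is negligible. Up to a negligible error, $T_M(\mathbf0)=K\sat_p(\Phi)$, where $K\ge\theta^{\alpha M}e^{-\Lambda-O(\nu^2\ln\nu)}$ is the same for all $\Phi$ of size $\nu$.
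\end{lemma}
\begin{IEEEproof}
Write $J=J_1+J_2$, where $J_1$ counts the insertions in the blocks of variable sites. By~\eqref{eq:cost}, we may restrict to $J_1,J_2<g/20$. Every block then has quiet cells on both sides of its middle cell. Cut $Z$ at the first and last quiet cells of each of the blocks $M+1,\dots,N$, and apply Lemma~\ref{lem:cut} for $0\le u\le M$. There are three kinds of pieces.
\begin{itemize}
\item A piece joining two blocks receives the same word for every $u$.
\item The piece inside block $x$ receives a marked or an unmarked version of one word, according to site $x-u$. The marked version is a subsequence of the unmarked one.
\item The two outer pieces receive parts of the outer margins, together with the outer runs.
\end{itemize}

Let $S$ be the set of active variables whose blocks are true. Suppose $Q_M>0$, as otherwise $\Delta_M=0$. Let $\iota_*$ be the least value of $\iota$ among the placements of shift $M$. We claim that, for $0<u<M$,
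\begin{equation}\label{eq:surv}
Q_u\ge\theta^{J+\iota_*}\ \text{ if $u$ survives $S$},\qquad Q_u=0\ \text{ otherwise}.
\end{equation}
The second assertion follows from the definition of a true block. For the first, we construct a placement. If $x$ is not a variable site, then $x$ or $x-M$ is unmarked, so both versions embed in block $x$. At a variable site outside $S$, both embed by definition. At a variable site in $S$, only the marked version is needed, and it embeds. In the left outer piece, use the true placement without its first $u$ blocks. In the right outer piece, use a placement of shift $M$ attaining $\iota_*$, without its last $M-u$ blocks. At most $J$ zeros are unmatched before the last cut, and at most $\iota_*$ after it. This proves~\eqref{eq:surv}.

If $S$ misses a clause, some $u\in[M/3,2M/3]$ survives. Since $Q_0\ge\theta^J$ and the power $5/8$ is subadditive, \eqref{eq:surv} gives
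\[
Q_M^{5/8}Q_u^{-1/4}Q_0^{-3/8}\le V_M.
\]
By~\eqref{eq:bounds} and Lemma~\ref{lem:weights}, $\Delta_M=O(G_M^{5/8}G_u^{-1/4}V_M)$ when $|\xi|\le N$. Summing over $u$, these outcomes contribute at most $e^{-1.2\Lambda+O(\nu^2)}\theta^{\alpha M}$, which is negligible. This settles $\bfb\ne\mathbf0$.

If $S$ meets every clause, then $\bfb=\mathbf0$ and $\Delta_M=\Delta(1,0,\ell_M)$. The ratio $\ell_M$ is a product of ratios of embedding numbers, one for each piece. The ratio is $1$ for joining pieces, and for blocks $x$ such that $x$ and $x-M$ are both marked or both unmarked. So, on the restricted event, $\ell_M$ does not depend on the batches of the variable blocks. In state $\mathbf 0$, define
\[
K=\E\big[\I_{J_2<g/20}\,\Delta(1,0,\ell_M)\ \big|\ J_1=0\big].
\]
By independence, these outcomes contribute $K\Pr(S\text{ meets every clause},\,J_1<g/20)$. We have $\Pr(J_1\ge g/20)\le\theta^{\Omega(g)}$ by~\eqref{eq:J}, and $K\le e^{O(\nu^2)}\theta^{\alpha M}$ by~\eqref{eq:cost}. So the contribution is $K\sat_p(\Phi)$ up to a negligible error.

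The nontrivial ratios come from the outer pieces, from $\mu-\nu$ blocks where only $x$ is marked, and from $\mu-\nu$ blocks where only $x-M$ is marked. Each block ratio depends only on the batches of that block. Changing $\Phi$ just permutes these independent blocks among the slots, so $K$ does not depend on $\Phi$.

For the lower bound, consider the following event. The only insertions in the core are one extra one just before the middle tooth of each marked block that is not a variable site. Beyond the core, there are enough ones at the appropriate heights to continue the comb by exactly $M$ unmarked blocks. This event is independent of $\xi$. By~\eqref{eq:geo}, its probability is $\Omega((\rho/2)^{\mu+\alpha M})=\Omega(\theta^{\mu+\alpha M})$. On it, $J_1=0$, $J_2<g/20$, $Q_M\ge1$ and $Q_0\le2^\mu$. The lower bounds of Lemmas~\ref{lem:split} and~\ref{lem:gauss} complete the proof, since $\ln(1/\theta)=O(\ln\nu)$.
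\end{IEEEproof}

\begin{theorem}\label{thm:ins}
For every fixed $q\ge2$ and $\varepsilon\in(0,1]$, Problem~\ref{p:eval} is \#P-hard for $\Hin_{\kDel}=\Hout_{\kIns}$, even when $k\le n^\varepsilon$.
\end{theorem}
\begin{IEEEproof}
First let $q=2$. We have
\[
H(Z)=H(|Z|)+\sum_{k\ge0}\Pr(|Z|=n+k)\,\Hout_{\kIns}(\bfw),
\]
and the first term depends on neither $\Phi$ nor $\bfb$. Since $n\rho=O(\kappa^2)$, we have $\E e^{|Z|-n}=e^{O(\kappa^2)}$. So the terms with $k>\kappa^3$ add up to $e^{-\Omega(\kappa^3)}$. Also $n^\varepsilon\ge\kappa^4$. The oracle therefore gives
\[
F(\Phi)\triangleq-\sum_{\bfb\in\{0,1\}^s}(-1)^{b_1+\dots+b_s}H\big(Z\text{ on input }\bfw_{\bfb}(\Phi)\big)
\]
to within $e^{-\kappa}$, which is negligible, in polynomial time. By Lemmas~\ref{lem:insdec}, \ref{lem:cancel} and~\ref{lem:insmain},
\[
F(\Phi)=K\Big(\sat_p(\Phi)+O\big(e^{-\Omega(\nu^3)}\big)\Big).
\]
Apply this to the padded forms of the formulas $y_1$ and $y_1\wedge y_2$. Their satisfaction probabilities are $p^{s+1}$ and $p^{s+2}$, and $p\ge1/2$. We obtain $p$ and $K$ with relative error $e^{-\Omega(\nu^3)}$. We can then compute $\sat_p$ of any formula that can be padded to size $\nu$, to within $e^{-\Omega(\nu^3)}$. Take $\nu\ge n_0^3$ large enough to pad the formulas of Lemma~\ref{lem:count}. By~\eqref{eq:p}, that lemma requires accuracy only $e^{-O(n_0^2\ln\nu)}$. This completes the reduction for $q=2$.

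For $q>2$, let $\mathsf W_k^{(q)}=\sum_{\bfz\in\Sigma_q^{n+k}}f(\omega_{\bfw}(\bfz))$ and $c_k=\binom{n+k}{k}q^k$, so that $\Hout_{\kIns}(\bfw)=\ln c_k-\mathsf W_k^{(q)}/c_k$. Symbols other than $0$ and $1$ do not affect the embeddings of the binary word $\bfw$. Hence
\[
\mathsf W_k^{(q)}=\sum_{j=0}^k\binom{n+k}{j}(q-2)^j\,\mathsf W_{k-j}^{(2)}.
\]
Solving this triangular system for $k\le\kappa^3$ amplifies errors by $n^{O(\kappa^3)}=e^{O(\kappa^3\ln\kappa)}$. The oracle's error is at most $2^{-\kappa^4}$, so we recover the binary entropies with sufficient accuracy.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
We showed that the input and output entropies of the $k$-deletion and $k$-insertion channels are \#P-hard to compute to high precision, over every fixed alphabet with at least two symbols, when $k$ is part of the input. Thus the formulas of~\cite{SSBY} have no efficiently computable extension to all $k$ unless $\mathrm{FP}=\#\mathrm P$. For the binary deletion channel at a fixed rational deletion probability, ranking two words with the same run lengths is already as hard. In both reductions, the hardness comes from uncertainty about a single global shift.

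\subsection{Future Work and Open Problems}
\begin{itemize}
\item \textbf{Insertions at a constant rate.} The proof of Theorem~\ref{thm:ins} relies on quiet cells, and so needs a vanishing insertion rate. We do not know whether the theorem holds when $k/n$ must be close to a prescribed positive constant.
\item \textbf{Dependence on $k$.} For fixed $k$, enumeration takes time $n^{O(k)}$. Our reductions do not decide whether time $F(k)\,n^{O(1)}$ is possible for some function $F$.
\item \textbf{Deterministic approximation.} Lemma~\ref{lem:easy} achieves inverse-polynomial accuracy by sampling. We do not know a deterministic polynomial-time algorithm with this accuracy for every word.
\end{itemize}

\end{document}
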